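# Uniform Regret Bounds for Communicating Markov Decision Processes with Known Supports

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite Markov decision processes whose transition law is unknown except for its supports, which are assumed to form a strongly connected graph. We give a condition on this graph that governs the worst case, over transition laws and initial states, of the $N$-horizon regret. If the condition fails, there are known rewards for which every policy has linear worst-case regret. If it holds, one policy has regret $O(\sqrt N\log^3N)$ for all rewards in $[0,1]$, known or not, although the diameter and the bias span may be unbounded. Deciding the condition is coNP-hard.

**1. Introduction.** Suppose that the controller of a finite Markov decision process (MDP) knows which transitions are possible, but not their probabilities, and that the possible transitions form a strongly connected graph. Theorem 1 identifies the graphs on which, for every reward structure, the regret can be made $o(N)$ uniformly in the transition law and the initial state. On these graphs it can be made $O(\sqrt N\log^3N)$.

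The question comes from Burnetas and Katehakis (1997). For known supports that make every deterministic policy irreducible, they show that the optimal regret under a law $P$ is $\mathbf M(P)\log N+o(\log N)$. Both terms depend on $P$. Their benchmark is the optimal finite horizon reward, so slow mixing does not by itself force a loss. It is therefore meaningful to ask how much of their guarantee can be made uniform over their whole parameter space.

Later work has taken two directions. Boone and Maillard (2025) and Boone (2025) extend the pointwise theory to communicating MDPs. Uniform bounds are stated in terms of the diameter (Jaksch, Ortner and Auer 2010) or of the span of the optimal bias (Bartlett and Tewari 2009; Fruit, Pirotta, Lazaric and Ortner 2018; Zamir, Zurek and Chen 2026). They say nothing uniform about a parameter space on which the span is unbounded. The lower bound of Jaksch et al. shows that a large diameter is costly on particular graphs. Křetínský, Pérez and Raskin (2018) study learning with known supports and a known lower bound on the probabilities. We know of no earlier criterion that covers all strongly connected supports.

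The closest results in form are the classifications of partial monitoring games (Bartók et al. 2014) and of feedback graphs (Alon et al. 2015). Both contain an intermediate rate $N^{2/3}$, and the same rate suggests itself here. Under our condition a law has one relevant time scale $L$. Span-based methods give regret about $\sqrt{NL}$, while neglecting the decisions with lasting effects costs about $N/L$. The two bounds meet at $N^{2/3}$.

We remove this rate by showing that differences between policies can be estimated much more accurately than their values. The proof uses the cycle popping of Wilson (1996) and the tree formulas for Markov chains. The policy borrows upper confidence indices (Auer, Cesa-Bianchi and Fischer 2002) and successive elimination (Even-Dar, Mannor and Mansour 2006). Traps are a standard notion in games on graphs (Zielonka 1998).

The result has limits. It classifies graphs, and does not find the rate for each individual known reward structure when the condition fails. The constants depend on the graph and may be very large. The policy is not claimed to be computationally efficient or to attain $\mathbf M(P)$.

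The model is described in §2, and the policy and the main theorem in §3. In §4 we bound the influence of one decision. The lower bound is proved in §5 and the upper bound in §6. Section 7 treats sharpness and complexity. Appendix A contains three auxiliary proofs, and Appendix B gives examples.

**2. The model.** Let $S$ be a set of $s$ states, with finite action sets $A(x)$ and known supports $S^+(x,a)$. The parameter space $\tilde{\mathscr P}$ consists of the laws $P$ with $p_{xy}(a)>0$ exactly when $y\in S^+(x,a)$.

Rewards lie in $[0,1]$ and have means $r(x,a)$. They are *known* if they equal given numbers $r(x,a)$. They are *unknown* if they are drawn independently from an unknown distribution for each pair $(x,a)$. Let $V_N^\pi(x_0,P)$ be the expected reward of a policy $\pi$ in $N$ periods, and let $V_N(x_0,P)$ be its maximum under complete information. The regret is
$$R_N^\pi(x_0,P)=V_N(x_0,P)-V_N^\pi(x_0,P).$$

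**2.1. The support graph.** The graph $G$ has an edge $e=(x,a,y)$ from $x$ to $y$ whenever $y\in S^+(x,a)$. We write $p_e=p_{xy}(a)$. A *path* may repeat states. A *cycle* is a closed path with no other repetition, and a self-loop is a cycle.

ASSUMPTION (C). The graph $G$ is strongly connected.

This is weaker than the irreducibility assumption of Burnetas and Katehakis, and is in force throughout. We use the following terms.

(i) A state $x$ is a *decision state* if $|A(x)|\ge2$.

(ii) A state $x$ is *synchronous* if, for some $\ell\ge1$, all paths of length $\ell$ from $x$ end at the same state. The least such length is $\ell(x)$, and the common endpoint is $\zeta(x)$.

(iii) A state is *pivotal* if it is a decision state and is not synchronous. The set of pivotal states is $D$.

(iv) A nonempty set $B\subseteq S$ is a *trap* if $S^+(x,a)\cap B\ne\varnothing$ for all $x\in B$ and $a\in A(x)$. Thus a suitable law can keep the process in $B$ for a long time under every policy.

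CONDITION (U). Every cycle through a pivotal state meets every trap.

The letters $c,C$ denote positive constants that depend only on $G$ and may change between occurrences.

Under (C) the average reward optimality equations have a solution $(g^*,h)$; see Puterman (1994). Their slacks $\phi^*(x,a)=g^*+h(x)-r(x,a)-p_x(a)h$ are nonnegative. For any policy and any stopping time $\tau$ of finite mean,
$$\mathbf E\sum_{t<\tau}\big(g^*-r(X_t,A_t)\big)=\mathbf E\sum_{t<\tau}\phi^*(X_t,A_t)+\mathbf Eh(X_\tau)-h(x_0).\tag{2.1}$$
Suppose that a stationary policy $f$ reaches some fixed state in expected time at most $H$ from everywhere. Then, while $f$ is used, (2.1) holds with its gain $g_f$, with zero slacks, and with a function $h_f$ satisfying $|h_f|\le H$.

**2.2. The reduced model.** An *episode* begins whenever the current state $x$ is synchronous and no episode is in progress. It lasts $\ell(x)$ periods and ends at $\zeta(x)$. All states strictly inside it are synchronous. Its largest possible expected reward is $v(x)=V_{\ell(x)}(x,P)$. Its *loss* is $v(x)$ minus its expected reward given the past.

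In the *reduced model*, the actions at each synchronous $x$ are replaced by one deterministic chain. This chain leads through new states to $\zeta(x)$ in $\ell(x)$ periods and pays $v(x)/\ell(x)$ per period. The other states are unchanged. Let $\bar G$ be the reduced graph and $\bar s$ its number of states. Its decision states form the set $D$.

Every trajectory determines a reduced trajectory, and every policy induces a randomized policy of the reduced model. Writing $\bar V$ for reduced values, we have
$$\big|\bar V_N^\pi-V_N^\pi-\mathbf E[\text{total loss of the episodes completed by time }N]\big|\le C.\tag{2.2}$$
In particular $V_N\le\bar V_N+C$.

A cycle of $\bar G$ is *controlled* if it meets $D$, and *free* otherwise. It is *$\eta$-heavy* if each of its edges has probability at least $\eta$. Only values of $\eta$ determined by $G$ will occur, so we suppress the dependence of constants on $\eta$.

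Let $T_D$ be the hitting time of $D$ in the reduced model. The *time scale* is
$$L=L(P)=1+\max_y\mathbf E_yT_D .$$
It does not depend on the policy. We put $L=\infty$ if $D=\varnothing$.

An *item* is an edge or a state-action pair of $\bar G$. For a deterministic stationary policy $f$ and a reduced law $Q$, let $t_i^f(Q)\in[1,\infty]$ be the expected number of periods needed to use item $i$, from the worst initial state.

**3. The policy and the main theorem.** We use the following result of Fruit, Pirotta, Lazaric and Ortner (2018). Their algorithm SCAL takes a number $H\ge1$. In a communicating MDP with rewards in $[0,1]$ and optimal bias span at most $H$, and with confidence parameter $1/(2n)$, it satisfies
$$ng^*-V_n^{\rm SCAL}\le CH\sqrt{n\log(2n)}.\tag{3.1}$$

The policy $\pi_0$ proceeds in rounds of lengths $n=1,2,4,\dots$ and discards its data after each round. Let $m$ be the number of cycles of $\bar G$, and put
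$$\theta=1/(2\bar sm),\qquad \Lambda=\lceil3\log(2n)\rceil,\qquad W=\lceil2\Lambda/\theta^2\rceil .$$
The constants $C_1,C_2,C_3$ below are chosen sufficiently large. A round has two phases.

*Phase I.* Run SCAL on the original process with $H=C_1\Lambda$. Stop when the reduced process has made $W$ consecutive transitions between states outside $D$. Erase cycles from these $W$ transitions in chronological order. Let $\Gamma$ be a cycle erased most often, and fix a state $o\in\Gamma$.

*Phase II, inside episodes.* For each synchronous $x$, regard the finitely many deterministic $\ell(x)$-period plans as the arms of a bandit. Try each once. Thereafter choose a plan maximizing its average observed reward plus $\ell(x)\sqrt{\Lambda/j}$, where $j$ is its number of previous uses. An episode cut by a change of phase or round is not counted.

*Phase II, at pivotal states.* Initially all deterministic stationary policies of the reduced model are *active*. In stage $k=1,2,4,\dots$, use each active policy for $k$ consecutive periods. Let $T(i)$ count the uses of item $i$ in the stage.

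For a pair $z$ at an unchanged state, let $\hat\rho_z$ be its average reward so far in Phase II. For a pair $z$ in the chain replacing $x$, let $\hat\rho_z$ be the average reward per period of the completed Phase II episodes from $x$. Empty averages are zero.

A reduced law $Q$ with the supports of $\bar G$, together with rewards $\rho_z\in[0,1]$, is *plausible* if:

(P1) under $Q$, every deterministic stationary policy reaches $o$ in expected time at most $C_2\sqrt n$ from every state;

(P2) $\big|\sqrt{T(z)q_e}-\sqrt{T(e)}\big|\le2\sqrt\Lambda$ for every pair $z$ and every edge $e$ leaving it;

(P3) $k\le12\,t_i^f(Q)\,(T(i)+3\Lambda)$ for every active $f$ and every item $i$;

(P4) $|\rho_z-\hat\rho_z|\le C_3\sqrt{\Lambda/(T(z)+\Lambda)}$ for every pair $z$.

After the stage, an active policy remains active if it has maximal gain in some plausible model. If none would remain, none is removed. When $D=\varnothing$ this part of Phase II is void.

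THEOREM 1. *Under assumption* (C) *the following hold.*

(i) *If* (U) *fails, there are known rewards such that, for all large $N$, every policy $\pi$ satisfies*
$$\sup_{x_0\in S,\;P\in\tilde{\mathscr P}}R_N^\pi(x_0,P)\ge cN .$$
*The policy may depend on $N$.*

(ii) *If* (U) *holds, then $R_N^{\pi_0}(x_0,P)\le C\sqrt N\log^3N$ for all $N\ge2$, all $x_0$, all $P\in\tilde{\mathscr P}$ and all known or unknown rewards in $[0,1]$.*

(iii) *With unknown rewards, the minimax regret over initial states, laws and reward distributions is zero if there is no decision state. Otherwise, for large $N$, it lies between $c\sqrt N$ and $C\sqrt N\log^3N$ if* (U) *holds, and between $cN$ and $N$ if* (U) *fails.*

(iv) *Deciding* (U) *is coNP-hard, even when every deterministic stationary policy is irreducible.*

PROOF. Claims (i) and (ii) are Theorems 2 and 3. Claim (iii) follows from them and Proposition 4. Claim (iv) is Proposition 5. □

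**4. The time scale and the influence of a decision.** In this section (U) holds and $D\ne\varnothing$. The first lemma is proved in Appendix A.

LEMMA 1. *In $\bar G$:*

(i) *every state of $D$ is accessible from every state;*

(ii) *every controlled cycle meets every free cycle;*

(iii) *if one outgoing edge is selected at each state, and the resulting paths from two successors of some $x\in D$ both end in free cycles, then they end in the same cycle.*

By (ii), a path with $|D|+1$ visits to $D$ meets every free cycle. We use this repeatedly.

PROPOSITION 1. (i) *There is a constant $L_0$ such that, if $L\ge L_0$, some $(1/s)$-heavy free cycle $\Gamma'$ satisfies $\mathbf P_y(T_D>L/4)\ge1/2$ for all $y\in\Gamma'$.*

(ii) *Under any policy, the expected number of visits to $D$ in $N$ periods is at most $C(1+N/L)$.*

(iii) *Each state of an $\eta$-heavy free cycle is reached in expected time at most $CL$, from any state and under any policy.*

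(iv) *Every solution $h$ of the original optimality equations has span at most $CL$.*

PROOF. (i) Put $d(y)=L-1-\mathbf E_yT_D\ge0$. For $y\notin D$, the mean of $d$ after one transition is $d(y)+1$. Hence a most likely successor $y'$ has $d(y')\le s(d(y)+1)$.

Start where $d=0$ and follow most likely successors for $\bar s$ steps. Along this path $d\le C$. Since $d=L-1$ on $D$, for large $L$ the path avoids $D$ and closes a $(1/s)$-heavy free cycle $\Gamma'$. For $y\in\Gamma'$,
$$L-1-C\le\mathbf E_yT_D\le L/4+(L-1)\,\mathbf P_y(T_D>L/4),$$
which gives the claim.

(ii) We may assume $L\ge L_0$. Consider the successive waits from a visit to $\Gamma'$ until the next visit to $D$. At most $|D|$ visits to $D$ occur before the first wait, between two waits, or after the last. Each wait exceeds $L/4$ with conditional probability at least $1/2$, and at most $1+4N/L$ such long waits begin before time $N$. So the expected number of waits is at most $2(1+4N/L)$.

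(iii) The cycle is reached in expected time at most $(|D|+1)L$. With probability at least $\eta^{\bar s}$ the process then follows it to the given state. Repeat until this happens.

(iv) Put $d=\max h-h$. Under a maximizing action at $y$, the mean of $d$ after one transition is at most $d(y)+1$. As in (i), there is a cycle of $G$ on which $d\le C$ and all edge probabilities are at least $1/s$. By (2.1), $h(y)\ge\mathbf E_yh(X_\tau)-\mathbf E_y\tau$. It therefore suffices to reach this cycle in expected time $CL$.

Suppose that the cycle contains a pivotal state. Starting from its states, repeatedly add a state having an action whose successors have all been added. The states never added would form a trap that misses the cycle, so by (U) there are none. The cycle can thus be reached surely within $s$ periods.

Otherwise, the reduced version of the path that circles it forever contains a $(1/s)$-heavy free cycle. The original states of that cycle lie on the given one. Apply (iii). □

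The next proposition shows that one decision has a bounded effect, however large $L$ is.

PROPOSITION 2. *Suppose that there is an $\eta$-heavy free cycle. For all reduced rewards in $[0,1]$, every policy $\pi$, and all deterministic stationary policies $f,f'$,*
$$|\bar V_N^\pi-\bar V_N^f|\le C(1+N/L),\qquad |g_f-g_{f'}|\le C/L .$$

PROOF. We first show that, if $y_1,y_2$ are successors of some $x\in D$ under any actions, then
$$|\bar V_t^f(y_1)-\bar V_t^f(y_2)|\le C\quad\text{for all }t.\tag{4.1}$$

Give each state an infinite stack of independent draws from its transition row under $f$. A walk reads the $j$th entry of a stack at its $j$th departure from that state. Run one walk from $y_1$ and one from $y_2$ on identical copies of the stacks.

The top entries select one edge at each state. To *pop* a cycle of this selection is to delete its top entries. As in Wilson (1996), chronological erasure of cycles from the walk started at $y$ amounts to repeatedly popping the cycle reached from $y$. At the moment of an erasure, the walk has used the popped entries and fewer than $\bar s$ others.

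*Free cycles are erased often.* Fix a time $t$ and condition on the past of one walk. It erases a cycle at least once every $\bar s$ periods. Among the next $\bar s$ erased cycles, at least one uses only edges traversed after time $t$. That cycle is free, or else meets the given heavy cycle by Lemma 1(ii).

From a state of the heavy cycle, the walk circles it twice with probability at least $\eta^{2\bar s}$. In the first lap it reaches the state of that cycle which comes earliest on the erased path. The following lap erases the heavy cycle itself. Hence the expected time from $t$ to the next erasure of a free cycle is at most $C$.

*The walks agree at these erasures.* We claim that, once each has popped $j$ free cycles, they have popped the same entries. Assume this for $j$.

Distinct cycles of a selection are disjoint. By Lemma 1(ii), a selection that contains a free cycle therefore contains no controlled one. So before its next free pop, each walk performs a sequence of controlled pops that cannot be extended.

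These two sequences remove the same entries. Indeed, the first cycle of one sequence stays on top until it is popped, so it occurs in the other. It is disjoint from the cycles popped before it there, and can be moved to the front. Induction on the length finishes the argument. The walks now face the same selection, and by Lemma 1(iii) they pop the same free cycle. This proves the claim.

Let $\tau_1\ge t$ be the next time at which the first walk erases a free cycle. Let $\tau_2$ be the time of the corresponding erasure by the second walk. Then $\mathbf E(\tau_1-t)\le C$ and $|\tau_1-\tau_2|\le\bar s$. The rewards collected up to these two times differ by at most $\bar s$. This proves (4.1).

Writing $\bar r$ for the reduced rewards, we have
$$\bar V_N^\pi-\bar V_N^f=\mathbf E^\pi\sum_{t<N}\Big[\bar r(X_t,A_t)+p_{X_t}(A_t)\bar V^f_{N-t-1}-\bar V^f_{N-t}(X_t)\Big].$$
The summand vanishes outside $D$, and is bounded on $D$ by (4.1). Proposition 1(ii) gives the first inequality. Take $\pi=f'$, divide by $N$ and let $N\to\infty$ to obtain the second. □

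**5. The linear lower bound.** Suppose that (U) fails, and fix a cycle through a pivotal state $x$ that misses some trap. Let $B$ be the union of all traps that miss this cycle. It is a trap.

From every state outside $B$ there is a path to the cycle that avoids $B$. Otherwise the states without such a path could be added to $B$ to give a larger trap.

Let $K$ be the set of states accessible from the cycle without entering $B$. Then $K$ is strongly connected and contains $x$, and every edge leaving $K$ enters $B$. Call $z\in K$ an *exit* if some edge leads from $z$ to $B$. By (C) there is an exit.

The next lemma shows that, if the controller cannot choose directly whether to leave $K$, it can still change how often an exit is visited.

LEMMA 2. *Suppose that no exit is a decision state. Let $\mathscr Q$ be the set of laws on $K$ with supports $S^+(y,a)\cap K$. For some exit $z$ and some $Q\in\mathscr Q$, the largest and smallest attainable long run frequencies of $z$ differ.*

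PROOF. The stated supports are nonempty, and every $Q\in\mathscr Q$ is communicating. Suppose that the conclusion is false.

Fix an exit $z$ and a law $Q\in\mathscr Q$, and let $(g,h)$ solve the optimality equations for the reward $\mathbf 1_{\{z\}}$. The uniformly randomizing policy is irreducible and optimal. Hence $g>0$ and all slacks vanish. The function $m_z=(h(z)-h)/g$ then satisfies
$$m_z(z)=0,\qquad m_z(y)=1+q_y(a)m_z\quad(y\ne z,\ a\in A(y)).$$
Thus $m_z(y)$ is the expected time to reach $z$ from $y$ under *every* policy.

Let $Y_k$ be the set of endpoints of the paths of length $k$ from $x$ in $G$. Since $x$ is not synchronous, $|Y_k|\ge2$ for $k\ge1$. We prove by induction that $Y_k\subseteq K$ and that
$$m_z=m_z(x)-k\ \text{ on }Y_k,\quad\text{for every exit }z\text{ and every }Q\in\mathscr Q .$$
This is impossible for large $k$, because $m_z\ge0$.

The case $k=0$ is clear. Assume the statement for $k$, and take $y\in Y_k$ and $a\in A(y)$. The state $y$ is not an exit. For $k=0$ this holds because $x$ is a decision state. For $k\ge1$, an exit $y$ would give a function $m_y$ that vanishes at $y$ but not elsewhere in $Y_k$. Hence $S^+(y,a)\subseteq K$, and it remains to show that $m_z$ is constant on this set.

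If it is not, change the row $(y,a)$ slightly, to obtain $Q'\in\mathscr Q$ with $q'_y(a)m_z=q_y(a)m_z+\delta$ and $\delta\ne0$. Let $m_z'$ be the expected hitting time under $Q'$. For any policy, optional stopping gives
$$m'_z(w)=m_z(w)+\delta\,U(w),$$
where $U(w)$ is the expected number of uses of $(y,a)$ before $z$ is reached, starting at $w$ under $Q'$.

If $k=0$, the policy can make $U(x)$ zero or positive. But $m'_z(x)$ does not depend on the policy, a contradiction.

If $k\ge1$, use a stationary policy that takes $a$ at $y$, and choose $w\in Y_k\setminus\{y\}$. The induction hypothesis for $Q$ and $Q'$ gives $U(w)=U(y)\ge1$. So the chain from $w$ visits $y$ before $z$ with probability one. Then $m'_z(w)>m'_z(y)$, again a contradiction. □

THEOREM 2. *Claim* (i) *of Theorem 1 holds. The supremum may be restricted to laws with $p_e\ge c/N$ for every edge $e$.*

PROOF. We construct two laws $Q_0,Q_1$ whose supports are contained in the given ones, such that every policy has regret at least $cN$ under one of them. This suffices. Mixing each row with the uniform distribution on its full support, with weight $\epsilon/N$, changes the value of any policy by at most $\epsilon N$, and hence changes the regret by at most $2\epsilon N$.

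*Case 1: some exit $z$ is a decision state.* There are distinct actions $a,b$ at $z$ such that $a$ has a successor in $B$ and $b$ has one in $K$.

Under $Q_0$, the pair $(z,a)$ leads surely into $B$. Every other row at a state of $K$ is uniform on $S^+\cap K$ when that set is nonempty. Rows at states of $B$ are uniform on $S^+\cap B$, and all remaining rows are uniform on $S^+$. The law $Q_1$ differs only in that the rows at states of $B$ are uniform on $S^+$.

Under $Q_1$ the state $z$ is accessible from everywhere. So the policy that takes $a$ at $z$, and randomizes uniformly elsewhere, uses $(z,a)$ with some frequency $\mu>0$. Let the reward be $1$ at $(z,a)$, $0$ on $B$, and $\mu/2$ elsewhere. Start at $z$.

Under $Q_0$ one can remain in $K$, so $V_N\ge\mu N/2$. Under $Q_1$ we have $V_N\ge\mu N-C$. For a given policy, the entrance time $T$ of $B$ has the same distribution under both laws. With $u=\mathbf E(N-T)^+$,
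$$R_N^\pi(z,Q_0)\ge\mu u/2-1,\qquad R_N^\pi(z,Q_1)\ge\mu N/2-u-C .$$
One of these is at least $cN$ for large $N$.

*Case 2: no exit is a decision state.* Take $z$ and $Q$ from Lemma 2. Let $g^+>g^-$ be the extreme frequencies of $z$, and put
$$\gamma=g^+-g^-,\qquad\kappa=\gamma/2,\qquad\beta=\gamma^2/32 .$$
Let $Q_0$ agree with $Q$ on $K$ and make $B$ closed. Let $Q_1$ be the same, except that at $z$ the process is diverted into $B$ with probability $\kappa/N$. The reward is $1/2+\beta$ at $z$, $1/2$ elsewhere in $K$, and $0$ outside $K$. Start at $z$.

Let $Z_t$ count the visits to $z$ before time $t$. Under $Q_0$, every policy has $\mathbf E_0Z_t\le g^+t+C$ from every state of $K$. Some policy has $\mathbf E_0Z_t\ge g^+t-C$ for all $t$, and another has $\mathbf E_0Z_t\le g^-t+C$ for all $t$.

Write $R_0,R_1$ for the two regrets of $\pi$. Then $\mathbf E_0^\pi Z_N\ge g^+N-R_0/\beta-C$. Subtracting the upper bound for the last $N-t$ periods gives
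$$\mathbf E_0^\pi Z_t\ge g^+t-R_0/\beta-C\qquad(t\le N).$$

Under $Q_1$ and any policy, the probability that $X_t\in K$ is $\mathbf E_0(1-\kappa/N)^{Z_t}$. This is at least $1-\kappa\mathbf E_0Z_t/N$, and exceeds that number by at most $\kappa^2/2$. Comparing $\pi$ with the policy of smallest frequency yields
$$R_1\ge\frac12\sum_{t<N}\Big[\frac\kappa N\Big(\gamma t-\frac{R_0}\beta-C\Big)-\frac{\kappa^2}2\Big]-\beta N\ge\frac{\gamma^2N}{32}-\frac{\kappa R_0}{2\beta}-C .$$
Again one of the two regrets is at least $cN$. □

**6. The uniform upper bound.** Assume (U). Until Theorem 3, gains and laws refer to the reduced model. We need two formulas for finite Markov chains (Freidlin and Wentzell 2012, Chapter 6, §3; Pitman and Tang 2018).

(T1) If there is one recurrent class, the stationary probability of $y$ is proportional to the total weight of the spanning trees directed towards $y$. The weight of a tree is the product of its transition probabilities.

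(T2) If a set is accessible from every state, its expected hitting times are ratios of polynomials in the transition probabilities. These polynomials have nonnegative coefficients, and their degrees are at most the number of states.

By (T2), changing all edge probabilities by bounded factors changes $L$ and each $t_e^f$ by a bounded factor. For $t_e^f$, redirect $e$ to a new absorbing state. Whether $t_e^f$ is infinite depends only on the supports.

The next lemma, proved in Appendix A, deals with edges that are seldom used.

LEMMA 3. *Suppose that $f$ reaches a state $o$ in expected time at most $H\ge1$ from everywhere, under both $Q$ and $Q'$. Let $E_0$ be a set of edges outside which corresponding rows of $Q$ and $Q'$ are proportional. If $t_e^f(Q)\ge t$ and $t_e^f(Q')\ge t$ for all $e\in E_0$, then, for the same rewards in $[0,1]$,*
$$|g_f(Q)-g_f(Q')|\le CH/t .$$

For the other edges we use the following bounds, in which $L$ does not appear.

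LEMMA 4. *Suppose that $D\neq\varnothing$ and that $P$ has an $\eta$-heavy free cycle. Fix $f,f'$. Let $\Delta(P,\rho)=g_{f'}-g_f$ under rewards $\rho$ in $[0,1]$, and let $t_i=\min\{t_i^f(P),t_i^{f'}(P)\}$.*

(i) *If $P'$ is obtained by multiplying each $p_e$ by $\exp(\delta_e)$, where $|\delta_e|\le1$, and normalizing the rows, then*
$$|\Delta(P',\rho)-\Delta(P,\rho)|\le C\sum_e|\delta_e|/\sqrt{t_e}.$$

(ii) *For any other rewards $\rho'$,*
$$|\Delta(P,\rho')-\Delta(P,\rho)|\le C\sum_z|\rho'_z-\rho_z|/\sqrt{t_z}.$$

PROOF. (i) As long as all $|\delta_e|\le2$, the cycle stays $\eta\exp(-4)$-heavy, and $L$ and $t_e$ change by bounded factors. Fix $\delta$ in the unit cube and add $\lambda\in[-1,1]$ to one coordinate $\delta_e$.

By Proposition 2, $\Delta$ changes by at most $C/L$. By Proposition 1(iii) and Lemma 3 with $E_0=\{e\}$, it changes by at most $CL/t_e$. The geometric mean of these bounds is $C/\sqrt{t_e}$.

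By (T1), each gain is a ratio of affine functions of $u=\exp(\lambda)$, with a denominator $1-b+bu$ for some $b\in[0,1]$. The change in $\Delta$ therefore equals
$$\frac{\psi(u)}{(1-b+bu)(1-b'+b'u)},$$
where $\psi$ has degree at most two and $\psi(1)=0$. We have $|\psi|\le C/\sqrt{t_e}$ on a fixed interval around $1$, and hence $|\psi'(1)|\le C/\sqrt{t_e}$. But $\psi'(1)=\partial\Delta/\partial\delta_e$. Integrating from $0$ to $\delta$ proves (i).

(ii) The coefficient of $\rho_z$ in $\Delta$ is $\mu_{f'}(z)-\mu_f(z)$, where $\mu_f$ is the stationary frequency of pairs. Use the indicator of $z$ as the reward. Proposition 2 bounds the coefficient by $C/L$.

If $t_z^f$ is finite, then (2.1), stopped just after the first use of $z$, gives $\mu_f(z)t_z^f\le1+CL$. Otherwise $\mu_f(z)=0$. The same holds for $f'$, so the coefficient is also bounded by $CL/t_z$. Take the geometric mean. □

The required concentration estimates are proved in Appendix A.

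LEMMA 5. *In a round of length $n$, the following hold outside an event of probability at most $C/n$.*

(i) *If Phase II starts, then $\Gamma$ is a $(\theta/2)$-heavy free cycle.*

(ii) *The episodes of Phase II have total loss at most $C\sqrt{n\Lambda}$.*

(iii) *The true reduced model satisfies* (P2)–(P4) *after every stage.*

PROPOSITION 3. *Suppose that $L\le\sqrt n$ and that the conclusions of Lemma 5 hold. Let $f^*$ have maximal gain. Then $f^*$ is never removed, and every $f$ that remains active after stage $k$ satisfies*
$$g_{f^*}-g_f\le C\big(\sqrt{\Lambda/k}+\Lambda\sqrt n/k\big).$$

PROOF. The true model $(P,\bar r)$ satisfies (P1) by Proposition 1(iii). It is therefore plausible, and $f^*$ remains active.

Let $f$ be optimal in a plausible model $(Q,\rho)$, and use the notation of Lemma 4 with $f'=f^*$. Then $\Delta(Q,\rho)\le0$. Both policies were used in the stage, so (P3) for $P$ gives
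$$T(i)+3\Lambda\ge k/(12t_i).\tag{6.1}$$

Let $E_0=\{e:T(e)<100\Lambda\}$. Put $\delta_e=0$ on $E_0$ and $\delta_e=\log(q_e/p_e)$ elsewhere. For $e\notin E_0$, condition (P2) for $P$ and $Q$ gives
$$|\delta_e|\le9\sqrt{\Lambda/T(e)}\le1 .$$
By (6.1), $|\delta_e|\le C\sqrt{\Lambda t_e/k}$. Likewise (P4) and (6.1) give $|\rho_z-\bar r_z|\le C\sqrt{\Lambda t_z/k}$. Define $P'$ from $\delta$ as in Lemma 4. The two parts of that lemma yield
$$|\Delta(P,\bar r)-\Delta(P',\rho)|\le C\sqrt{\Lambda/k}.$$

The rows of $P'$ and $Q$ are proportional outside $E_0$. By (P3) and (T2), each edge of $E_0$ has waiting time at least $k/(C\Lambda)$, under both laws and both policies. Both laws lead to $o$ in expected time at most $C\sqrt n$. Lemma 3 now gives
$$|\Delta(P',\rho)-\Delta(Q,\rho)|\le C\Lambda\sqrt n/k .$$
Adding the last two inequalities proves the claim. □

THEOREM 3. *Claim* (ii) *of Theorem 1 holds.*

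PROOF. We may assume that $N$ is large. Every round begun before time $N$ has $n\le N$. Episodes cut by a change of phase or round cost at most $C$ per round.

We first bound the length $\sigma$ of Phase I when $L>\max(L_0,4W)$. If $D=\varnothing$, then $\sigma\le W$. Otherwise, visits to $D$ during Phase I are at most $W+1$ periods apart. So the cycle $\Gamma'$ of Proposition 1(i) is visited at least once every $CW$ periods. After each such visit, the phase ends within $W$ periods with probability at least $1/2$. Hence
$$\mathbf E\sigma\le C\Lambda\qquad\text{if }L>\max(L_0,4W).\tag{6.2}$$

*Case 1: $L>\sqrt N$.* Inequality (6.2) applies in every round. Together with Lemma 5(ii), it bounds the expected total loss of all episodes by $C\sqrt{N\log N}$.

If $D=\varnothing$, all policies have the same reduced value. Otherwise Propositions 1(i) and 2 give $\bar V_N-\bar V_N^{\pi_0}\le C\sqrt N$. The claim follows from (2.2).

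*Case 2: $L\le\sqrt N$.* By (2.1) and Proposition 1(iv), $V_N\le Ng^*+C\sqrt N$. It remains to bound the expected sum of $g^*-r(X_t,A_t)$ over each round, truncated at time $N$.

Consider Phase I. If (6.2) applies, the sum is at most $C\Lambda$. If not, the span of $h$ is at most $C_1\Lambda$. The slacks are nonnegative, so their expected sum over Phase I is at most their expected sum over an uninterrupted run of SCAL for $n$ periods. By (2.1) and (3.1), Phase I then contributes at most $C\sqrt n\Lambda^{3/2}$.

Consider Phase II. The exceptional event of Lemma 5 costs at most $C$, and the episodes cost at most $C\sqrt{n\Lambda}$. Condition on the history at the start of the phase, with $\Gamma$ heavy. By (2.2), $g^*\le g_{f^*}$.

The phase consists of at most $C\Lambda$ intervals, on each of which one policy is used. By Proposition 1(iii) and (2.1), the remaining contribution is at most
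$$C\Lambda L+\mathbf E\sum_t(g_{f^*}-g_{f_t}),$$
where $f_t$ is the policy used in period $t$.

If $L>\sqrt n$, Proposition 2 bounds this sum by $C\sqrt n$. If $L\le\sqrt n$, Proposition 3 bounds the contribution of each of the at most $\Lambda$ stages by $C\Lambda\sqrt n$.

A round therefore contributes at most $C(\sqrt n+L)\Lambda^2\le C\sqrt N\log^2N$. There are at most $1+\log_2N$ rounds. □

**7. Sharpness and complexity.** The first proposition is the usual two-point argument.

PROPOSITION 4. *If there is a decision state and the rewards are unknown, then for large $N$ every policy has worst-case regret at least $c\sqrt N$.*

PROOF. Let $P$ have uniform rows, and let $a,b$ be two actions at a state $x$. In two models, indexed by $\pm$, the rewards are Bernoulli. Their means are $1/2\pm\delta$ at $(x,a)$, $1/2\mp\delta$ at $(x,b)$, and $1/2$ elsewhere.

Taking the better action at $x$ and randomizing uniformly elsewhere gives $V_N\ge N/2+\delta(\mu N-C)$ in both models, for some $\mu>0$. The two values of any one policy add up to at most $N+2\delta Nd$, where $d$ is the total variation distance between its two laws of histories. Pinsker's inequality gives $d\le C\delta\sqrt N$.

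Choose $\delta=c/\sqrt N$ so that $d\le\mu/2$. The two regrets then add up to at least $\delta\mu N-C$. □

Tsitsiklis (2007) proved that another property of the supports, the unichain property, is hard to check. The same is true of (U).

PROPOSITION 5. *Claim* (iv) *of Theorem 1 holds.*

PROOF. Take a formula in conjunctive normal form. Use one state for each literal and three further states $x,u,d$, with the following actions.

- The state $u$ has one action, supported on the two literals of the first variable.
- Each literal has one action, supported on $d$ and the two literals of the next variable. For the last variable the support is $\{d,x\}$.
- The state $x$ has two actions, with supports $\{u\}$ and $\{d\}$.
- The state $d$ has one action for each clause, supported on $u$ and the literals of that clause.

Under every stationary policy, $u$ is accessible from all states and all states are accessible from $u$. Every state has at least two successors, so none is synchronous.

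Every trap contains a cycle, every cycle contains $x$ or $d$, and a trap containing $x$ contains $d$. Hence every trap contains $d$.

The cycles that avoid $d$ consist of $x$, $u$ and one literal of each variable. If a trap misses such a cycle, then every clause has a literal off the cycle. Conversely, in that case $d$ and the literals off the cycle form a trap. Thus (U) fails exactly when the formula is satisfiable. □

**Appendix A**

PROOF OF LEMMA 1. (i) A path of $G$ to a pivotal state cannot end strictly inside an episode. It therefore gives a path of $\bar G$ to that state.

(ii) Write $y\Rightarrow_kw$ if all paths of length $k$ from $y$ in $G$ end at $w$. By induction on $k$, the same is then true of the paths in $\bar G$.

Let $\Gamma$ be a free cycle, and let $B$ be the set of $y\in S$ with $y\Rightarrow_kw$ for some $k\ge0$ and $w\in\Gamma$. Then $B$ is a trap. Indeed, if $k\ge1$ is possible, as it is for the synchronous states of $\Gamma$, all successors of $y$ lie in $B$. Otherwise $y$ is a state of $\Gamma$ with one action, and its successor on $\Gamma$ lies in $B$.

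Let $\Gamma_0$ be a controlled cycle. Expand it into a closed path of $G$. This path contains a cycle through a pivotal state, so by (U) it visits some $y\in B$. Thus $y\Rightarrow_kw$ for some $w\in\Gamma$, and $y\Rightarrow_jw_0$ for some $w_0\in\Gamma_0$ and $j\ge0$.

If $k\ge j$, then $w_0\Rightarrow_{k-j}w$, so $w\in\Gamma_0$. If $k<j$, the same argument gives $w_0\in\Gamma$.

(iii) Suppose that the two cycles differ. Then the sets $J_1,J_2$ of states on the two paths are disjoint. Take a shortest path from $J_1\cup J_2$ to $x$, possibly of length zero, and say that it starts in $J_1$. Go from $x$ to its given successor in $J_1$, continue within $J_1$ to that starting point, and return to $x$. This closed path avoids $J_2$. It contains a controlled cycle that misses a free one, contrary to (ii). □

PROOF OF LEMMA 3. Let $M$ be the number of edges and $j=\lfloor t/(8M)\rfloor$. If $j<H$, the claim follows because gains lie in $[0,1]$. Assume $j\ge H$.

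For either law and $e\in E_0$, let $p$ be the probability that the chain started at $o$ uses $e$ within $j$ periods. Repeatedly going to $o$ and waiting $j$ periods shows that $t\le(H+j)/p$ whenever $p>0$. Hence $p\le1/(4M)$. So each chain uses an edge of $E_0$ within $j$ periods with probability at most $1/4$.

By proportionality, the two chains started at $o$ can be coupled to move together until one of them uses such an edge. Let $\tau$ be the number of periods up to and including that transition, truncated at $j$. Then $\mathbf E\tau\ge j/2$, and both chains collect the same rewards in these $\tau$ periods. Applying (2.1) to each gives $|g_f(Q)-g_f(Q')|\,\mathbf E\tau\le2H$. □

PROOF OF LEMMA 5. We exclude at most $Cn^2$ events, each of probability at most $2\exp(-\Lambda)\le n^{-3}$.

(i) The erased cycles are free and contain at least $W-\bar s\ge W/2$ edges. So $\Gamma$ is erased at least $\theta W$ times. By the Azuma–Hoeffding inequality, an edge with $p_e<\theta/2$ is used that often in a given window of $W$ periods with probability at most $\exp(-\theta^2W/2)\le\exp(-\Lambda)$.

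(ii) By Hoeffding's inequality, we may assume that the average of the first $j$ rewards of each plan is within $\ell(x)\sqrt{\Lambda/j}$ of its mean, for all $j\le n$. A plan chosen after $j\ge1$ uses then has loss at most $2\ell(x)\sqrt{\Lambda/j}$. Thus the first $J$ episodes from $x$ have total loss at most $C\sqrt{J\Lambda}$. Their average observed reward is within $C\sqrt{\Lambda/J}$ of $v(x)$.

(iii) For a pair $z$ in a chain, at least $T(z)-2$ episodes have been completed. So the last estimate gives (P4) when $T(z)\ge3$, and (P4) is vacuous otherwise. Hoeffding's inequality gives (P4) for the other pairs.

By Bernstein's inequality, we may assume that the number of uses of an edge $e$ among the first $j$ uses of its pair in a stage is within $\sqrt{2jp_e\Lambda}+\Lambda$ of $jp_e$, for all $j\le n$. Solving for the square roots gives (P2).

For (P3), let $t=t_i^f(P)<\infty$. Divide the run of $f$ into $j\ge k/(3t)-1$ blocks of $\lceil2t\rceil$ periods. By Markov's inequality, each block uses item $i$ with conditional probability at least $1/2$. If $j\ge8\Lambda$, fewer than $j/4$ blocks do so with probability at most $\exp(-\Lambda)$. In all cases we may therefore assume $T(i)\ge j/4-2\Lambda$, which implies (P3). □

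**Appendix B**

EXAMPLE 1. Suppose that $s\ge2$, that there is a decision state, and that every action may leave the state unchanged. This covers full supports, and birth and death models with self-loops. No state is synchronous and every singleton is a trap, so (U) fails. For some known rewards, no policy then has regret $o(N)$ uniformly in the law and the initial state, even when the theorem of Burnetas and Katehakis gives logarithmic regret at every $P$.

EXAMPLE 2. In a layered model that returns to one initial state after a fixed number of periods, every state is synchronous. In a deterministic strongly connected model, the only trap is $S$. Condition (U) holds in both cases.

EXAMPLE 3. Let $S=\{1,2,3,4\}$. State 1 has two actions, with supports $\{2\}$ and $\{3\}$. States 2, 3 and 4 have one action each, with supports $\{3\}$, $\{3,4\}$ and $\{1,2,4\}$.

Both stationary deterministic policies are irreducible, and state 1 is pivotal. Every trap contains 3 or 4, and every cycle through 1 contains both, so (U) holds.

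Let the reward be 1 at state 3 and 0 elsewhere, and let states 3 and 4 each be left with probability $q$. Then $g^*\le1/2$ and
$$h(3)-h(4)=(1-g^*)/q\ge1/(2q).$$
The span and the diameter are unbounded as $q\to0$, yet the bound of Theorem 1(ii) holds uniformly.

Now add state 4 to the support of either action at state 1. The cycle $1,4,1$ misses the trap $\{3\}$, and Theorem 1(i) applies instead.

**References**

Alon, N., N. Cesa-Bianchi, O. Dekel, T. Koren (2015). Online learning with feedback graphs: Beyond bandits. *Proc. 28th Conference on Learning Theory*.

Auer, P., N. Cesa-Bianchi, P. Fischer (2002). Finite-time analysis of the multiarmed bandit problem. *Machine Learning* **47** 235–256.

Bartlett, P. L., A. Tewari (2009). REGAL: A regularization based algorithm for reinforcement learning in weakly communicating MDPs. *Proc. 25th Conference on Uncertainty in Artificial Intelligence*.

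Bartók, G., D. P. Foster, D. Pál, A. Rakhlin, C. Szepesvári (2014). Partial monitoring: Classification, regret bounds, and algorithms. *Math. Oper. Res.* **39** 967–997.

Boone, V. (2025). Asymptotically optimal regret in communicating Markov decision processes. arXiv:2505.18064.

Boone, V., O.-A. Maillard (2025). The regret lower bound for communicating Markov decision processes. arXiv:2501.13013.

Burnetas, A. N., M. N. Katehakis (1997). Optimal adaptive policies for Markov decision processes. *Math. Oper. Res.* **22** 222–255.

Even-Dar, E., S. Mannor, Y. Mansour (2006). Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res.* **7** 1079–1105.

Freidlin, M. I., A. D. Wentzell (2012). *Random Perturbations of Dynamical Systems*, 3rd ed. Springer.

Fruit, R., M. Pirotta, A. Lazaric, R. Ortner (2018). Efficient bias-span-constrained exploration-exploitation in reinforcement learning. *Proc. 35th International Conference on Machine Learning*.

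Jaksch, T., R. Ortner, P. Auer (2010). Near-optimal regret bounds for reinforcement learning. *J. Mach. Learn. Res.* **11** 1563–1600.

Křetínský, J., G. A. Pérez, J.-F. Raskin (2018). Learning-based mean-payoff optimization in an unknown MDP under omega-regular constraints. *Proc. 29th International Conference on Concurrency Theory*.

Pitman, J., W. Tang (2018). Tree formulas, mean first passage times and Kemeny's constant of a Markov chain. *Bernoulli* **24** 1942–1972.

Puterman, M. L. (1994). *Markov Decision Processes*. Wiley.

Tsitsiklis, J. N. (2007). NP-hardness of checking the unichain condition in average cost MDPs. *Oper. Res. Lett.* **35** 319–323.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *Proc. 28th ACM Symposium on Theory of Computing*, 296–303.

Zamir, G., M. Zurek, Y. Chen (2026). Optimal variance-dependent regret bounds for infinite-horizon MDPs. arXiv:2603.23926.

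Zielonka, W. (1998). Infinite games on finitely coloured graphs with applications to automata on infinite trees. *Theoret. Comput. Sci.* **200** 135–183.
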